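# Identification of a distribution from its convolution tail ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computed at all order statistics, Willekens' statistic for convolution tails estimates the ratio $\overline{F^{*m}}/\bar F$ as a function of the tail probability. We ask whether this curve determines the distribution function (d.f.) $F$ up to scale. Let $F$ be continuous with support $[0,\infty)$ and have a density $f$ near the origin. Assume that either $xf(x)/F(x)$ stays away from $0$ and $\infty$ as $x\to0$, or $e^tf(e^t)$ is asymptotic to a log-concave function as $t\to-\infty$. We prove that the curve determines $F$ up to scale, among all d.f. on the half-line, if and only if $\int_{0+}F(x)/(x^2f(x))\,dx=\infty$. The lognormal law is determined and is a borderline case, while the Fréchet and positive stable laws are not determined. Under the same assumptions, the curves for $m=2$ and $m=3$ together always suffice.

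**Keywords and Phrases:** convolution tails, subexponential distributions, identifiability, Cauchy equation in distribution, log-periodic functions.

## 1. Introduction

All d.f. in this paper live on $[0,\infty)$, and $m\ge2$ is an integer. We write $\bar F=1-F$, $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, and $F^{*m}$ for the $m$-th convolution power. The subexponential class $\mathcal S$ of Chistyakov [3] consists of the d.f. with $\overline{F^{*m}}(x)/\bar F(x)\to m$ as $x\to\infty$. To examine this property on a sample, Willekens [9] (see also [10]) introduced the statistic

$$U_{n,k}=\frac nk\binom nm^{-1}\sum_{i_1<\dots<i_m}I(X_{i_1}+\dots+X_{i_m}>X_{n-k:n})$$

and studied it for $k\to\infty$, $k/n\to0$. We consider the whole plot of $U_{n,k}$ against $k/n$.

**Definition 1.1.** The *ratio curve of order $m$* of a d.f. $F$ is

$$\rho_m(F;p)=p^{-1}\,\overline{F^{*m}}\big(F^{-1}(1-p)\big),\qquad0<p<1.$$

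Suppose that $F$ is continuous with support $[0,\infty)$. The strong law for U-statistics [8] gives $U_{n,k}\to\rho_m(F;p)$ a.s. when $k/n\to p$, and $F\in\mathcal S$ iff $\rho_m(F;0+)=m$. The plot does not depend on the unit of measurement. Our question is whether it loses anything else.

**Definition 1.2.** $F$ is *$m$-determinate* if every d.f. $G$ with $\rho_m(G;\cdot)=\rho_m(F;\cdot)$ has the form $G(x)=F(cx)$, $c>0$.

Although the statistic was designed for the right tail, the answer depends on the behaviour of $F$ at the origin. For continuous $F$ with support $[0,\infty)$, under either of the regularity conditions (A), (B) of section 2, we show that $F$ is $m$-determinate iff

$$\int_{0+}\frac{F(x)}{x^2f(x)}\,dx=\infty.\tag{1.1}$$

Nothing is assumed about the competitor $G$, and the criterion does not involve $m$.

Work on the ratio $\overline{F^{*m}}/\bar F$ has concentrated on its limits at infinity, see e.g. [4]. Sums of observations were already compared with single observations by Hollander and Proschan [6], in a test against one-sided alternatives. The work closest to ours concerns the equation

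$$T(X_1+\dots+X_m)\overset d=T(X_1)+\dots+T(X_m),\tag{1.2}$$

to which our question reduces. Azmoodeh, Beelders and Mishura [1] asked which conditions force its solutions to be linear. They proved linearity for exponential $X_i$ and $m=2$ when $T\in C^1[0,\infty)$ is strictly increasing with $T'(0)>0$. For other laws they assume that $T$ is subadditive or superadditive, pointwise or on average. Under (A) or (B), our results show that (1.1) is necessary and sufficient for all positive, strictly increasing solutions to be linear.

Section 2 gives the reduction and the basic estimate. Sufficiency of (1.1) is proved in section 3. In section 4 we construct an infinite-dimensional family of d.f. with the same curve when (1.1) fails. Section 5 treats pairs of curves, Pareto laws and some applications.

## 2. Reduction to a functional equation

Unless stated otherwise, $F$ is continuous and strictly increasing on $[0,\infty)$, with $F(0)=0$. Then $F^{*m}$ has the same properties. Let $X_1,\dots,X_m$ be independent with d.f. $F$, let $S$ be their sum, and put $L=\log m$. By a *solution* we mean an increasing homeomorphism $T$ of $(0,\infty)$ satisfying (1.2).

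**Theorem 2.1.** *A d.f. $G$ has the same ratio curve of order $m$ as $F$ iff it is the d.f. of $T(X_1)$ for a solution $T$. Every strictly increasing $T:(0,\infty)\to(0,\infty)$ satisfying (1.2) is a solution.*

**Proof.** Put $T=G^{-1}\circ F$, so that $T(X_1)$ has d.f. $G$. Equality of the curves means

$$G^{*m}(T(y))=F^{*m}(y),\qquad y>0.\tag{2.1}$$

This forces $T$ to be strictly increasing. Hence $G^{*m}$ and the d.f. of $T(S)$ agree at the points $T(y)$. They take every value in $(0,1)$ at these points, so they agree everywhere, which is (1.2). Conversely, (1.2) gives (2.1) for strictly increasing $T$.

For such $T$, the variables $T(X_1)$ and $T(S)$ have the same support $\Sigma$, the closure of the image of the continuity points of $T$. By (1.2), $\Sigma$ equals its own $m$-fold sum. Thus $\min\Sigma=0$ and $\Sigma+\Sigma\subset\Sigma$. Since $T(X_1)$ has no atoms, $0$ is not isolated in $\Sigma$. Therefore $\Sigma=[0,\infty)$ and $T$ is a homeomorphism. $\square$

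So $F$ is $m$-determinate iff all solutions are linear.

Suppose that $F$ has a density $f$ near $0$, and put $r(x)=xf(x)/F(x)$. Our regularity conditions are the following.

**(A)** $\ 0<\liminf_{x\to0}r(x)\le\limsup_{x\to0}r(x)<\infty$.

**(B)** $\ xf(x)\sim e^{\ell(\log x)}$ as $x\to0$, where $\ell$ is concave on a left half-line and its right derivative $a(t)$ tends to $\infty$ as $t\to-\infty$.

Fix a small $x_0>0$. Under (A) we require that $r$ lie between two positive constants on $(0,x_0]$. Under (B) we require that $a(\log x)\ge1$ and $\frac12\le xf(x)e^{-\ell(\log x)}\le2$ there. The letters $c,C$ denote positive constants which may change from line to line.

Condition (A) implies (1.1). Under (B), put $F_0(x)=\int_{-\infty}^{\log x}e^{\ell(t)}dt$ and $r_0(x)=xF_0'(x)/F_0(x)$. Then $F\sim F_0$ and $r\sim r_0$ at $0$, and

$$\frac1{r_0(e^t)}=\int_0^\infty e^{\ell(t-s)-\ell(t)}\,ds.\tag{2.2}$$

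By concavity, (2.2) is nondecreasing in $t$ and lies between $1/(2a(t-1))$ and $1/a(t)$. Consequently $H(t):=\log F_0(e^t)$ is concave, and under (B) condition (1.1) is equivalent to

$$\int_{-\infty}\frac{dt}{a(t)}=\infty.\tag{2.3}$$

For an increasing homeomorphism $T$ of $(0,\infty)$, define another one, $\Psi T$, by

$$P\Big(\sum T(X_i)\le\Psi T(y)\Big)=F^{*m}(y).$$

The solutions are the fixed points of $\Psi$. Write $T_\varphi(x)=xe^{\varphi(\log x)}$, and define $\Psi\varphi$ by $\Psi T_\varphi=T_{\Psi\varphi}$. Then

$$\varphi\le\psi\ \Rightarrow\ \Psi\varphi\le\Psi\psi,\qquad\Psi(\varphi+b)=\Psi\varphi+b\quad(b\in\mathbb R),\qquad\Psi0=0.\tag{2.4}$$

Call $\varphi\in C^3(\mathbb R)$ *admissible* if $|\varphi'|,|\varphi''|,|\varphi'''|\le1/5$. For such $\varphi$ put

$$q_\varphi=1+\varphi'+\frac{\varphi''}{1+\varphi'}\in\big[\tfrac12,2\big],\qquad\kappa=\frac{m-1}{2m}.$$

**Lemma 2.2.** *Assume (B).*

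*(i) There is $t_*$ such that for all $t\le t_*$ and all admissible $\varphi$,*

$$|\Psi\varphi(t+L)-\varphi(t)|\le4/a(t+L+1).$$

*(ii) Let $t\to-\infty$ in such a way that $a(t-1)-a(t+1)=o(\sqrt{a(t)})$. Then, uniformly in admissible $\varphi$,*

$$a(t)\{\Psi\varphi(t+L)-\varphi(t)\}=\kappa\,(1+\varphi'(t))\log q_\varphi(t)+o(1).$$

**Proof.** Consider the means $M^\varphi=T_\varphi^{-1}(\frac1m\sum T_\varphi(x_i))$ and $M_\alpha=(\frac1m\sum x_i^\alpha)^{1/\alpha}$. The function $V(t)=T_\varphi(e^t)$ satisfies $V''/V'=q_\varphi$. Hence $T_\varphi$ is a convex function of $\sqrt x$ and a concave function of $x^2$, and Jensen's inequality gives

$$M_{1/2}\le M^\varphi\le M_2.\tag{2.5}$$

Define $h$ by $P(M^\varphi\le e^{t+h})=P(M_1\le e^t)$. Then

$$\Psi\varphi(t+L)=h+\varphi(t+h).\tag{2.6}$$

Let $\nu$ be the product of $m$ copies of $dF_0$. Use the coordinates $\log x_i=s+d_i$ with $\sum d_i=0$. In these coordinates $\nu$ has density proportional to $\exp\sum\ell(s+d_i)$.

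(i) The map $(s,d)\mapsto(s,d/4)$ has Jacobian $4^{1-m}$, and by concavity it does not decrease this density. It sends $\{M_{1/2}\le z\}$ into $\{M_2\le z\}$, because $\frac1m\sum e^{d_i/2}\ge1$. So for small $z$,

$$\nu(M_{1/2}\le z)\le4^{m-1}\nu(M_2\le z).$$

On $\{M_2\le z\}$ all $x_i$ are at most $mz$. Translation in $s$ therefore gives, for $b\ge0$,

$$\nu(M_2\le ze^{-b})\le e^{-mb\,a(\log z+L)}\nu(M_2\le z).$$

Since $2^{-m}\nu\le P\le2^m\nu$ on $(0,x_0]^m$, we obtain

$$P(M_{1/2}\le ze^{-b})\le16^me^{-mb\,a(\log z+L)}P(M_2\le z).$$

Take $b=3/a(t+L+1)$, which is at most $1$ for $t$ far to the left. The factor on the right is less than $1$ for both $z=e^t$ and $z=e^{t+b}$. Together with (2.5), applied to $M^\varphi$ and to $M_1$, this yields $|h|\le b$. Now (i) follows from (2.6).

(ii) It suffices to treat sequences of $t$ and $\varphi$ along which $q_\varphi(t)$ has a limit $q$. Write $a=a(t)$, fix $\xi\in\mathbb R$, and substitute $s=t+\sigma/a$, $d=w/\sqrt a$. For fixed $(\sigma,w)$, Taylor's formula gives

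$$\frac1m\sum V(s+d_i)-V(t+\xi/a)=\frac{V'(t)}a\Big(\sigma-\xi+\frac{q|w|^2}{2m}+o(1)\Big).$$

The hypothesis on $a$ gives $\sum\ell(s+d_i)-m\ell(t)\to m\sigma$, and by concavity this quantity never exceeds $m\sigma$.

Furthermore $\log M_{1/2}\ge s+c\min(|d|^2,|d|)$. By (2.5), the set $\{M^\varphi\le e^{t+\xi/a}\}$ is thus contained in $\{\sigma\le\xi-c\min(|w|^2,|w|)\}$, on which $e^{m\sigma}$ is integrable. Also $dP/d\nu\to1$ uniformly on the former set. By dominated convergence,

$$\frac{P(M^\varphi\le e^{t+\xi/a})}{P(M_1\le e^t)}\to\frac{e^{m\xi}\int e^{-q|w|^2/2}dw}{\int e^{-|w|^2/2}dw}=e^{m\xi}q^{-(m-1)/2},$$

where the integrals extend over the hyperplane $\sum w_i=0$. The left side increases with $\xi$ and equals $1$ at $\xi=ah$. Hence $ah\to\kappa\log q$, and (2.6) completes the proof. $\square$

**Remarks**

1. If $xf(x)\sim e^{\ell(\log x)}$ with $\ell$ concave and $a(-\infty)<\infty$, then $a(-\infty)>0$ by integrability, and (A) follows from (2.2). So the two conditions cover every law whose logarithm has a log-concave density in the left tail.

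2. The table shows what Theorems 3.1 and 4.1 give in the standard examples. For the stable density see [11, §2.5].

| Behaviour at $0$ | Examples | Condition | Determinate |
|---|---|---|---|
| $f\sim Cx^{\alpha-1}$, $\alpha>0$ | gamma, Weibull, Lomax, Burr | (A) | yes |
| $a(t)\asymp\lvert t\rvert$ | lognormal | (B) | yes |
| $xf\sim C\exp(-\lvert\log x\rvert^\beta)$, $\beta>1$ | generalized lognormal | (B) | iff $\beta\le2$ |
| $f\sim Cx^\alpha\exp(-cx^{-\beta})$, $\beta>0$ | Fréchet, inverse gamma, inverse Gaussian, positive stable | (B) | no |

3. Informally, Lemma 2.2 says that $\Psi$ translates $\varphi$ by $L$ and lets it diffuse for a time $1/a(t)$. An oscillation of period $L$ arriving from $-\infty$ should then survive exactly when the total time in (2.3) is finite. The proofs use comparison with smooth test functions, a device familiar from monotone schemes for parabolic equations [2].

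## 3. Determinacy when the integral diverges

**Theorem 3.1.** *Suppose that $F$ satisfies (A) or (B), and that (1.1) holds. Then $F$ is $m$-determinate for every $m\ge2$.*

**Proof.** Let $T$ be a solution, and put $g(x)=T(x)/x$ and $\gamma(t)=\log g(e^t)$. By (2.1), the subsets

$$A_y=\Big\{\sum x_i\le y\Big\},\qquad B_y=\Big\{\sum T(x_i)\le T(y)\Big\}$$

of $(0,\infty)^m$ have the same probability. Lemmas 3.2 and 3.3 describe a nonconstant $g$ near the origin, without using (1.1). Lemmas 3.4 and 3.5 exclude this behaviour, which proves the theorem.

**Lemma 3.2.** *Without any density assumption, $\sup g=\limsup_{x\to0}g(x)$ and $\inf g=\liminf_{x\to0}g(x)$.*

**Proof.** Suppose $\limsup_{x\to0}g(x)<\mu<\sup g$, and let $y$ be the first point with $g(y)=\mu$. Then $\sum T(x_i)<T(y)$ on $A_y$. So $B_y$ contains $A_y$ together with a neighbourhood of $(y/m,\dots,y/m)$. Nonempty open sets have positive probability, so $P(B_y)>P(A_y)$, a contradiction.

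If $\inf g<\mu<\liminf_{x\to0}g(x)$, the same choice of $y$ gives $B_y\subset A_y$, and $B_y$ misses a neighbourhood of that point. This is again a contradiction. $\square$

In particular, a solution with a right derivative at $0$ is linear. This contains [1, Theorem 2.1], whose proof examines the extrema of $T'$. It remains to exclude oscillation at the origin.

**Lemma 3.3.** *Assume (A) or (B). Then $g$ is bounded. If $g$ is not constant and $T$ is scaled so that $\sup g=1$, then*

$$\gamma\le0,\qquad\limsup_{t\to-\infty}\gamma(t)=0,\tag{3.1}$$

*and there are $\delta,D_0>0$ such that every closed interval of length $D_0$ far enough to the left contains a point $s$ with*

$$\gamma\le-\delta\quad\text{on }[s-\delta,s].\tag{3.2}$$

**Proof.** We first show that for each $K\ge1$ there is $N>1$ with

$$\min_{[\varepsilon,N\varepsilon]}g\le(1+1/K)\,g(z)\qquad(0<\varepsilon\le z\le x_0).\tag{3.3}$$

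Put $\pi=F$ under (A), and $\pi(x)=e^{\ell(\log x)}$ under (B). On $(0,x_0]$ we have $xf(x)\asymp\pi(x)$ and $F\le C\pi$. For some $\beta>0$ we also have

$$\pi(x)\le(x/y)^\beta\pi(y)\quad(x\le y),\qquad\pi(y)^{m-1}\pi\big(y/(2m)^m\big)\le C\pi(y/2m)^m.\tag{3.4}$$

The last inequality follows from the boundedness of $r$ under (A), and from concavity under (B).

Let $b(x)=x+\min(x/K,\varepsilon)$, which is subadditive, and let $y$ minimize $T/b$ on $[\varepsilon,x_0]$. Then

$$B_y\subset B':=\Big\{x\in(0,y]^m:\sum b(x_i)I(x_i\ge\varepsilon)\le b(y)\Big\},$$

so that $P(B')\ge P(A_y)$. Suppose that $y\ge N\varepsilon$, with $N\ge K(2m)^m$.

On $B'\setminus A_y$, subadditivity gives

$$0<\sum x_i-y\le\sum b(x_i)I(x_i<\varepsilon)\le2m\varepsilon.$$

Hence one coordinate is less than $\varepsilon$. The largest coordinate lies in $[y/m,y]$ and, given the others, in an interval of length $2m\varepsilon$. Therefore

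$$P(B'\setminus A_y)\le C\frac\varepsilon y\,\pi(\varepsilon)\pi(y)^{m-1}.$$

Next take $x_2,\dots,x_m\in[y/2m,y/m]$ and $y-\varepsilon<\sum x_i\le y$. All coordinates then lie in $[y/2m,y]$, and $\sum b(x_i)=\sum x_i+m\varepsilon>b(y)$. Therefore

$$P(A_y\setminus B')\ge c\frac\varepsilon y\,\pi(y/2m)^m.$$

By (3.4), the first probability is at most $CN^{-\beta}$ times the second. For large $N$ this contradicts $P(B')\ge P(A_y)$. So $y\le N\varepsilon$, and (3.3) follows from

$$g(z)\ge\frac{T(z)}{b(z)}\ge\frac{T(y)}{b(y)}\ge\frac{g(y)}{1+1/K}.$$

Take $K=1$ and $z=x_0$ in (3.3). As $T$ increases, $g(\varepsilon)\le2Ng(x_0)$. By Lemma 3.2, $g$ is bounded and (3.1) holds after scaling.

If $g$ is not constant, the same lemma provides $z\le x_0$ with $g(z)<1$. Choose $K$ and $\delta>0$ with $(1+1/K)g(z)=e^{-2\delta}$, and put $D_0=\log N$. By (3.3), each interval in question contains an $s$ with $\gamma(s)\le-2\delta$. This gives (3.2), since $t+\gamma(t)$ is increasing. $\square$

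**Lemma 3.4.** *Under (A), $g$ is constant.*

**Proof.** Otherwise Lemma 3.3 applies. Let $y\to0$ along a sequence with $\eta:=1-g(y)\to0$. By (3.2) there are a fixed $c_0\in(0,1)$ and an interval $I\subset[cy,y/4]$ of length at least $cy$ on which $T(x)\le x-2c_0y$.

For $\eta<c_0$, the set $B_y$ contains both $A_{(1-\eta)y}$ and $\{x_1\in I,\ y<\sum x_i\le(1+c_0)y\}$. Hence

$$P\big(X_1\in I,\ y<S\le(1+c_0)y\big)\le P\big((1-\eta)y<S\le y\big).$$

Integrating first over the largest coordinate, we see that the right side is at most $C\eta F(y)^m$. On the left, restrict $X_3,\dots,X_m$ to $(0,y/4m]$. Then $X_2$ ranges over an interval of length $c_0y$ inside $[y/2,2y]$, so the left side is at least $cF(y)^m$. This contradicts $\eta\to0$. $\square$

**Lemma 3.5.** *Under (B) and (2.3), $g$ is constant.*

**Proof.** Otherwise Lemma 3.3 applies. Choose a nonzero $v_0\in C^\infty(\mathbb R)$ supported in $[-\delta,0]$, with $0\le v_0\le1-e^{-\delta}$. With $Z$ standard normal, put

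$$\varphi_\theta(u)=\log\big\{1-Ev_0(u+\kappa\theta+\sqrt{2\kappa\theta}\,Z)\big\},\qquad\theta\ge0.$$

Every partial derivative in $(\theta,u)$ is bounded. After multiplying $v_0$ by a small constant, every $\varphi_\theta$ is admissible. The heat equation and $\log q\le q-1$ give

$$\partial_\theta\varphi_\theta=\kappa\big(\varphi_\theta''+\varphi_\theta'^{\,2}+\varphi_\theta'\big)\ge\kappa(1+\varphi_\theta')\log q_{\varphi_\theta}.\tag{3.5}$$

Since $\varphi_\theta<0$ for $\theta>0$, we can choose $\varepsilon>0$ and then $W>D_0$ such that

$$\varphi_\theta(u)\le-3\varepsilon\quad(1\le\theta\le2,\ 0\le u\le D_0),\qquad\varphi_\theta(u)\ge-\varepsilon\quad(\theta\le2,\ |u|\ge W-D_0).\tag{3.6}$$

By (3.1), we may let $\tau\to-\infty$ through points with $\gamma(\tau)>-\varepsilon$. By (2.3) and the monotonicity of $a$, there is $J$ with $\sum_{j=1}^J1/a(\tau-jL)\in[1,2]$. For $0\le j\le J$ put

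$$\tau_j=\tau-(J-j)L,\qquad\theta_j=\sum_{i<j}1/a(\tau_i).$$

Choose $u_0\in[0,D_0]$ such that (3.2) holds at $s=\tau_0-u_0$. We shall prove by induction that

$$\gamma(\tau_j+u)\le\varphi_{\theta_j}(u+u_0)+\varepsilon+e_j\qquad(u\in\mathbb R),\tag{3.7}$$

with $0=e_0\le\dots\le e_J$ and $e_J\to0$. At $j=J$, $u=0$ this gives $\gamma(\tau)\le-2\varepsilon+o(1)$, the desired contradiction.

For $j=0$, (3.7) follows from (3.1) and (3.2). For $|u|\ge W$ it holds at every $j$, by (3.1) and (3.6). Let $|u|\le W$ and assume (3.7) at $j$. Since $\Psi\gamma=\gamma$, (2.4) allows us to bound $\gamma(\tau_{j+1}+u)$ by applying Lemma 2.2, at $t=\tau_j+u$, to the translate of $\varphi_{\theta_j}$ in (3.7).

Put $D=W+L+1$ and $a_j=a(\tau_j+D)$. Call $j$ *good* if $a(\tau_j-D)\le a_j+a_j^{1/4}$.

If $j$ is good, then part (ii) of the lemma applies and $a(t)\sim a(\tau_j)$. By (3.5), we obtain (3.7) at $j+1$ with $e_{j+1}-e_j=o(1)/a(\tau_j)$. The $o(1)$ is uniform in $j$ and $u$ as $\tau\to-\infty$. Since $\theta_J\le2$, the good indices contribute $o(1)$ to $e_J$.

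If $j$ is not good, part (i) gives (3.7) at $j+1$ with $e_{j+1}-e_j=C/a_j$. For such $j$,

$$\frac1{3a_j}\le\int_{a(\tau_j+D)}^{a(\tau_j-D)}z^{-5/4}\,dz.$$

No point is interior to more than $2D/L+1$ of these ranges of integration. So these indices contribute at most $C\int_{a(\tau+D)}^\infty z^{-5/4}dz$, which tends to $0$. This proves the lemma and Theorem 3.1. $\square$

## 4. Indeterminacy when the integral converges

**Theorem 4.1.** *Suppose that $F$ satisfies (B) and that (1.1) fails. For each $m\ge2$ there is $\eta>0$ with the following property. If $\omega\in C^3(\mathbb R)$ has period $\log m$ and $|\omega|,|\omega'|,|\omega''|,|\omega'''|\le\eta$, then there is a solution $T$ with*

$$e^{-\eta}\le T(x)/x\le e^\eta\quad(x>0),\qquad T(x)\sim xe^{\omega(\log x)}\quad(x\to0).$$

*In particular, $F$ is not $m$-determinate.*

Two functions $\omega$ with nonconstant difference thus give d.f. which share the curve of $F$ and are not rescalings of each other.

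**Proof.** Lemma 4.2 produces a nondecreasing $T$ by monotone iteration between a subsolution and a supersolution. Lemma 4.3 shows that it is strictly increasing. By Theorem 2.1 it is then a solution.

**Lemma 4.2.** *There are $\eta\in(0,\frac1{10}]$ and a continuous increasing function $\Delta>0$ with $\Delta(-\infty)=0$ such that, for every $\omega$ as above, some nondecreasing $T=T_\gamma$ satisfies (1.2), $|\gamma|\le\eta$ and $|\gamma-\omega|\le\Delta$.*

**Proof.** Let $\chi\in C^\infty(\mathbb R)$ be a probability density supported in $[0,1]$. Put

$$k(t)=\frac4{L\,a(\min(t,t_*)+L+1)},\qquad\Delta(t)=\int_{-\infty}^t\int_0^1k(s+u)\chi(u)\,du\,ds.$$

Then $\Delta$ is finite because (2.3) fails. Its first three derivatives are bounded by $C\sup k$. After moving $t_*$ to the left, they are bounded by $1/10$. Since $k$ is nondecreasing,

$$\Delta(t+L)-\Delta(t)\ge4/a(t+L+1)\qquad(t\le t_*).\tag{4.1}$$

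Take $\eta=\min(\Delta(t_*)/2,1/10)$, so that $\omega\pm\Delta$ are admissible. Put

$$\gamma^+=\min(\omega+\Delta,\eta),\qquad\gamma^-=\max(\omega-\Delta,-\eta).$$

Then $\gamma^-\le\omega\le\gamma^+$, and $\gamma^\pm=\pm\eta$ on $[t_*,\infty)$. By (2.4), $\Psi\gamma^+\le\eta$ everywhere. For $t\le t_*$, Lemma 2.2(i), (4.1) and periodicity give

$$\Psi\gamma^+(t+L)\le\Psi(\omega+\Delta)(t+L)\le(\omega+\Delta)(t+L).$$

Hence $\Psi\gamma^+\le\gamma^+$, and likewise $\Psi\gamma^-\ge\gamma^-$.

The iterates $\gamma_n=\Psi^n\gamma^+$ therefore decrease to a function $\gamma$ between $\gamma^-$ and $\gamma^+$. By the definition of $\Psi$, $T_{\gamma_{n+1}}(S)$ has the same law as $\sum T_{\gamma_n}(X_i)$. Letting $n\to\infty$ gives (1.2) for $T_\gamma$. $\square$

**Lemma 4.3.** *The function $T$ of Lemma 4.2 is strictly increasing.*

**Proof.** Let $Y_i=T(X_i)$ have d.f. $G$. By (1.2), the atoms of $G$ and of $G^{*m}$ are the same. They are the values taken by $T$ on its intervals of constancy. Suppose there is such an atom. An atom of $G^{*m}$ is a sum of $m$ atoms of $G$, so there are arbitrarily small ones. From now on all atoms are taken sufficiently small.

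Let the interval belonging to the atom $z$ have endpoints $e^{t-\lambda}$ and $e^t$. From $|\gamma-\omega|\le\Delta$ and $|\omega'|\le1/10$ we get

$$\lambda\le3\Delta(t)<L.\tag{4.2}$$

For all $x>0$ put $\Lambda(x)=\log\{G(x)/G(x-)\}$, and define $\Lambda^*$ in the same way from $G^{*m}$. Then

$$\Lambda(z)=\log\frac{F(e^t)}{F(e^{t-\lambda})},\qquad\Lambda^*(z)=\log\frac{F^{*m}(e^t)}{F^{*m}(e^{t-\lambda})}.$$

*Two lower bounds for $\Lambda^*$.* Let $f_j$ be the density of $F^{*j}$ near $0$. Since $r\sim r_0$ and $r_0$ is nonincreasing, for small $y$ we have

$$yf_m(y)=m\int_0^yr(x)F(x)f_{m-1}(y-x)\,dx\ge\tfrac32r(y)F^{*m}(y).$$

Dividing by $yF^{*m}(y)$ and integrating gives

$$\Lambda^*(z)\ge\tfrac32\Lambda(z).\tag{4.3}$$

Next let $0<\mu<1$. Integrating first over the smallest coordinate, we find

$$\nu(A_{\mu y})=m\int F_0(\mu w)\prod_{i\ge2}e^{\ell(\log\mu x_i)}\frac{dx_i}{x_i},\qquad w=\min\Big(y-\sum_{i\ge2}x_i,\ x_2,\dots,x_m\Big),$$

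where the integral extends over $w>0$. Here $w\le y/m$, $\ell$ is increasing, and $F_0(\mu w)/F_0(w)$ is nondecreasing in $w$ because $H$ is concave. Hence

$$\frac{\nu(A_{\mu y})}{\nu(A_y)}\le\frac{F_0(\mu y/m)}{F_0(y/m)}.$$

As $F^{*m}(y)\sim\nu(A_y)$, it follows that

$$\Lambda^*(z)\ge H(t-L)-H(t-L-\lambda)-1.\tag{4.4}$$

*Passage to a smaller atom.* Let $Q=P(\,\cdot\mid\sum Y_j\le z)$ and $Z_i=z-\sum_{j\ne i}Y_j$. Under $Q$ we have $Y_i\le Z_i<z$. Conditioning on the $Y_j$ with $j\neq i$ gives

$$E_Q\,e^{-\Lambda(Z_i)}=Q\Big(\sum Y_j<z\Big)=e^{-\Lambda^*(z)}.\tag{4.5}$$

By (4.3), some atom below $z$ has $\Lambda\ge\frac32\Lambda(z)$. Repeating this step, we may assume that $\Lambda:=\Lambda(z)$ is as large as we wish.

By (4.5) and Markov's inequality, with $Q$-probability at least $3/4$ all $i$ satisfy $\Lambda(Z_i)\ge\Lambda^*(z)-\log4m$. Since $G^m$ is the d.f. of $\max Y_i$, with $Q$-probability at least $1/2$ we have $G(\max Y_i)^m\ge\frac12G^{*m}(z)$. Take $z'=\max Z_i$ at a point where both events occur. Then $z'<z$ is an atom, with parameters $t',\lambda'$, and

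$$\Lambda(z')\ge\Lambda^*(z)-\log4m\ge\tfrac54\Lambda,\qquad F(e^{t'})^m\ge\tfrac12F^{*m}(e^t)\ge\tfrac12F(e^{t-L})^m.\tag{4.6}$$

*Comparison of the lengths.* By (4.4), (4.6) and $F\sim F_0$, there is $C_1$, depending only on $m$, such that

$$H(t')\ge H(t-L)-C_1,\tag{4.7}$$

$$H(t')-H(t'-\lambda')\ge H(t-L)-H(t-L-\lambda)-C_1.\tag{4.8}$$

By concavity and $\lambda<L$, the slope of $H$ on $(-\infty,t-L]$ is at least $\{H(t)-H(t-\lambda)\}/\lambda\ge\Lambda/(2\lambda)$. Put $s=\min(t',t-L)$. Then (4.7) gives

$$s\ge t-L-2C_1\lambda/\Lambda.$$

By concavity, (4.8) remains true with $s$ in place of $t'$. So $H(s-\lambda')\le H(t-L-\lambda)+C_1$, which gives

$$s-\lambda'\le t-L-\lambda+2C_1\lambda/\Lambda.$$

Subtracting, we get $\lambda'\ge\lambda(1-4C_1/\Lambda)$.

Now iterate the passage from $z$ to $z'$. By (4.6), $\Lambda$ grows by a factor at least $5/4$ at each step. If initially $\Lambda\ge40C_1$, we obtain an infinite decreasing sequence of atoms whose intervals all have logarithmic length at least $\lambda/2$. These intervals are disjoint, so they tend to the origin. This contradicts (4.2), and proves the lemma and Theorem 4.1. $\square$

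## 5. Further comments and consequences

**1.** The oscillations in Theorem 4.1 have period $\log m$. A second curve with an incommensurable period removes them.

**Corollary 5.1.** *Suppose that $F$ satisfies (A) or (B), and that $m,m'\ge2$ are integers with $\log m/\log m'$ irrational. If $G$ has the same ratio curves of orders $m$ and $m'$ as $F$, then $G$ is a rescaling of $F$.*

**Proof.** By Theorem 3.1 we may assume (B). The function $T=G^{-1}\circ F$ is a solution for both orders. Suppose it is not linear, so that Lemma 3.3 applies.

Let $\varphi_0$ be as in the proof of Lemma 3.5. Choose $\varepsilon>0$ and an interval $I\subset[-\delta,0]$ of positive length on which $\varphi_0\le-2\varepsilon$. Put $L'=\log m'$. By irrationality, there is $R$ such that every interval of length $|I|$ in $[R,\infty)$ contains a point $iL+jL'$ with integers $i,j\ge0$.

Let $\tau\to-\infty$ with $\gamma(\tau)>-\varepsilon$. Choose $s\in[\tau-R-D_0,\tau-R]$ satisfying (3.2), so that $\gamma\le\varphi_0(\cdot-s)$. Then choose $i,j$ with $\tau-s-iL-jL'\in I$. The sum $i+j$ stays bounded.

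Suppose $\gamma\le\varphi_0(\cdot-s')+e$, with $e\ge0$ and $s'\le\tau+\delta$. Then $\gamma\le\varphi_0(\cdot-s'-L)+e+o(1)$. This follows from Lemma 2.2(i) to the left of $s'+L$, and from $\gamma\le0$ to the right. The same holds for $L'$. After $i+j$ steps we get $\gamma(\tau)\le-2\varepsilon+o(1)$, a contradiction. $\square$

**2.** A positive left endpoint destroys determinacy. Let $F$ be continuous with support $[b,\infty)$, $b>0$, as for the classical Pareto law. Then $\psi=F\circ(F^{*m})^{-1}$ extends to a homeomorphism from $[0,1]$ onto $[F(mb),1]$.

Let $G$ vanish below $b$. On $[b,mb]$ let it be any continuous function increasing strictly from $0$ to $F(mb)$. For $x>mb$ put $G(x)=\psi(G^{*m}(x))$. Since $G^{*m}(x)$ involves $G$ only up to $x-(m-1)b$, this defines $G$ step by step, and $G$ is continuous, strictly increasing and less than $1$.

The limit $u=G(\infty)$ satisfies $u=\psi(u^m)$. As $F^{*m}<F^m$ on $(b,\infty)$, this forces $u=1$. So $G$ is a d.f., and by construction it has the curve of $F$. Thus the tail $(1+x)^{-\alpha}$ on $[0,\infty)$ is $m$-determinate, while its translate $x^{-\alpha}$ on $[1,\infty)$ is not.

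**3.** When the criterion holds, Willekens' plot gives a test of fit in which the scale need not be estimated.

**Corollary 5.2.** *Let $F$ satisfy the conditions of Theorem 3.1, and compute $U_{n,k}$ on a sample from a continuous d.f. $G$. Put*

$$K_n=\max_{1\le k<n}\frac kn\,\big|U_{n,k}-\rho_m(F;k/n)\big|.$$

*Then $K_n$ converges a.s. to a constant, which is zero iff $G$ is a rescaling of $F$. The law of $K_n$ is the same for all rescalings of $F$.*

**Proof.** The function $\zeta(p)=p\rho_m(F;p)$ extends continuously to $[0,1]$. The strong law for U-statistics and the Glivenko–Cantelli argument give, a.s. and uniformly in $k$,

$$\tfrac knU_{n,k}=\overline{G^{*m}}(X_{n-k:n})+o(1),\qquad\tfrac kn=\bar G(X_{n-k:n})+o(1).$$

So $K_n$ tends to the supremum of $|\overline{G^{*m}}-\zeta(\bar G)|$ over the support of $G$. By Theorem 3.1, this vanishes exactly for the rescalings of $F$. The last assertion follows from the scale invariance of $U_{n,k}$. $\square$

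**4.** Each determinate $F$ yields a characterization theorem. For instance, suppose that for a continuous $G$ and a single $m\ge2$, the sum of $m$ observations has the law of the $m$-th upper record, counting the first observation as a record. That record has d.f. $\Gamma_m(-\log\bar G)$, where $\Gamma_m$ is the gamma d.f. of shape $m$. So $G$ has the ratio curve of the exponential law, and is exponential by Theorem 3.1. Characterizations of this type, through the relevation transform, go back to [5] and [7].

**5.** We do not know whether (1.1) remains the criterion without (A) or (B), or whether Corollary 5.1 holds for pairs such as $m=2$, $m'=4$.
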